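\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\d{{\rm d}}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{center}
{\bf NO BACK-PROPAGATION FOR SEMI-DERIVATIVES:\\ TIGHT LOWER BOUNDS IN REAL ARITHMETIC\\ FOR DIRECTION SEARCH AND STATIONARITY}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract.} This paper studies how far Mohammadi's subderivative method can be improved by algorithms that see the whole formula of the objective. The objective is a program of $s$ operations $+,-,\times,\max,\min$ in $n$ variables and some real data. The algorithms are randomized algebraic computation trees, which perform exact arithmetic and sign tests at unit cost. In this model we prove three unconditional worst-case lower bounds, each tight up to an absolute constant. First, once $s$ exceeds a constant multiple of $n$, computing the $n$ one-sided partial derivatives at a point costs $\Omega(ns)$, even up to a constant error. Thus the forward mode is optimal; the previous lower bound on the overhead was $n^{\omega-2+o(1)}$, where $\omega$ is the exponent of matrix multiplication. Second, for sufficiently long programs with concave semi-derivative, the direction search over a polytope with $m>10$ vertices costs $\Theta(ms)$. We extend this to all convex bodies and approximation factors. Third, when $s$ is at least a fixed polynomial in $L\Delta/\ve^2$, finding an $\ve$-stationary point of an $L$-smooth function with initial gap $\Delta$ costs $\Omega(sL\Delta/\ve^2)$ in dimension at most $(L\Delta/\ve^2)^2$. The proofs transfer lower bounds from decision trees to programs.}

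\section{Introduction}
We are concerned with the cost of first-order computations for the problem
\begin{equation}\label{prob}
\mbox{minimize}\;\; f_a(x)\quad\mbox{over}\;\; x\in\R^n,
\end{equation}
where $a$ is a vector of real data and $(x,a)\mapsto f_a(x)$ is given by a \emph{program}. A program is a finite list of binary operations $+,-,\times,\max,\min$, each applied to inputs, real constants or earlier results. Its \emph{length} $s$ is the number of operations. Such functions are semi-differentiable and in general non-amenable.

Mohammadi \cite{m} developed an exact calculus for the subderivative $\d f(x)(w)$ of non-amenable composite functions, and likened the resulting auto-differentiation to back-propagation. On this calculus he built the \emph{subderivative method}, whose main step is the direction search
\begin{equation}\label{ds}
\mbox{minimize}\;\;\d f(x)(w)\quad\mbox{over}\;\; w\in P,
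\end{equation}
with $P$ a unit ball chosen by the user. If $f$ is bounded below and has the descent property
\begin{equation}\label{desc}
f(y)\le f(x)+\d f(x)(y-x)+\tfrac L2\|y-x\|^2\qquad(x,y\in\R^n),
\end{equation}
the optimal value of \eqref{ds} reaches $-\ve$ or more within $O(\ve^{-2})$ iterations \cite[Theorem~4.7]{m}. When $\d f(x)$ is concave, he solves \eqref{ds} by trying every vertex of $P$. This takes $2n$ evaluations for the $\ell_1$ ball and $n+1$ for a simplex \cite[Example~4.11 and Remark~4.12]{m}. We ask
\begin{itemize}
\item whether a reverse mode can deliver all these evaluations for the price of a few,
\item which choice of $P$ makes the direction search cheapest,
\item whether knowledge of the composite structure can beat the rate $\ve^{-2}$.
\end{itemize}
Oracle lower bounds do not answer these questions, because calculus rules work inside the formula. Back-propagation itself gets $n$ partial derivatives of a polynomial in $O(s)$ operations, where a black box for directional derivatives would have to be called $n$ times.

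\subsection{Our Contribution}
An \emph{algorithm} in this paper is a randomized algebraic computation tree that reads $a$ and succeeds with probability at least $2/3$; see section~\ref{prel}. It may be tailored to the program in any way.

Let $P\subset\R^n$ be compact and convex with $0\in{\rm int}\,P$, and let $\rho\ge1$. We call $w\in P$ a \emph{$\rho$-steepest direction} of $f$ at $x$ if $\d f(x)(w)\le\rho^{-1}\min_P\d f(x)$. Define
$$U:=\Big\{u\;\Big|\;\max_{w\in P}\la u,w\ra=1\Big\},\qquad C(u,\rho):=\{w\in P\;|\;\la u,w\ra\ge1/\rho\},$$
and let $\tau(P,\rho)\in[1,\infty]$ be the fractional piercing number of the caps $C(u,\rho)$, that is,
\begin{equation}\label{tau}
\frac1{\tau(P,\rho)}:=\sup_\mu\,\inf_{u\in U}\mu\big(C(u,\rho)\big),
\end{equation}
where $\mu$ ranges over the Borel probability measures on $P$. Our results are the following.

\begin{enumerate}
\item For $n\ge10$ and $s$ at least a constant multiple of $n$, the numbers $\d f_a(0)(e_1),\dots,\d f_a(0)(e_n)$ can require $ns/300$ operations, even if errors below $1/8$ are allowed (Corollary~\ref{partials}).
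\item For concave semi-derivatives and sufficiently long programs, the worst-case cost of a $\rho$-steepest direction is $\Theta(\tau(P,\rho)\,s)$ with absolute constants, whenever $10<\tau(P,\rho)<\infty$ (Theorem~\ref{main1}). For exact search, $\tau(P,1)$ is the number of extreme points of $P$. Hence, for $n\ge10$, trying every vertex is optimal up to a constant factor, and so is the choice of a simplex. If $P$ is not a polytope, the ratio of the cost of exact search to $s$ is unbounded.
\item Let $R:=L\Delta/\ve^2$ be large and let $s$ be at least a constant multiple of $R^4$. Finding an $\ve$-stationary point of an $L$-smooth function with gap $\Delta$ in at most $R^2$ variables can require $\Omega(Rs)$ operations, where $s$ bounds the length of a program for the function and its gradient (Theorem~\ref{main2}). Gradient descent attains this bound.
\end{enumerate}
All the hard functions are Moreau envelopes of bounded-below functions and satisfy \eqref{desc}. They have fewer than $s$ data, so reading the entire input is not the obstacle.

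Section~\ref{ex} contains examples, earlier work and the model. Section~\ref{transfer} shows how to hide bits in the data so that a program can read a few of them, while no algorithm can read many at a discount. Section~\ref{opt} applies this to the direction search and to the convergence rate.

\section{Examples}\label{ex}
We first record the upper bound supplied by the chain rule, and then evaluate \eqref{tau} for the balls used in \cite{m}.

\begin{Example}[\bf forward mode]\label{forward}
Each operation of a program is semi-differentiable. By the chain rule \cite[Proposition~3.6]{m}, one can carry along each intermediate result together with its semi-derivative in a given direction $w$. For $\max\{g,h\}$ one keeps the semi-derivative of the larger argument, or the larger semi-derivative in case of a tie. Thus $\d f_a(x)(w)$ costs $O(s)$ operations for each $w$. This applies, for instance, to the squared loss of a ReLU network, with $x$ the weights and $a$ the training set.
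\end{Example}

\begin{Example}[\bf exact search]\label{exact}
The number $\tau(P,1)$ equals the number of extreme points of $P$. Indeed, each exposed point forms a cap $C(u,1)$ by itself, and the exposed points are dense among the extreme points \cite[Theorem~18.6]{r}. This gives ``$\ge$''. If $P$ is a polytope, every cap contains a vertex, and the uniform measure on the vertices gives ``$\le$''. In particular $\tau(P,1)\ge n+1$, with equality for simplices.
\end{Example}

\begin{Example}[\bf approximate search in the $\ell_1$ ball]
Let $P$ be the $\ell_1$ ball and let $\rho\le n$ be an integer. Then $2n/\rho\le\tau(P,\rho)\le4n/\rho$. For the first inequality, a point of $P$ lies in at most $\rho$ of the $2n$ caps $C(\pm e_i,\rho)$. For the second, let $w$ have entries $\pm1/\rho$, with independent random signs, on a random set of $\rho$ coordinates. Each $u\in U$ has an entry with $|u_i|=1$. With probability $\rho/(2n)$ we have $u_iw_i=1/\rho$, and then the remaining terms of $\la u,w\ra$ have a nonnegative sum with probability at least $1/2$.
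\end{Example}

\begin{Example}[\bf approximate search in the Euclidean ball]
Let $P$ be the Euclidean ball and $\rho>1$. For fixed $w\in P$ and $u$ uniform on the sphere, the event $\la u,w\ra\ge1/\rho$ has probability at most $\exp(-n/(2\rho^2))$ \cite[Lemma~2.2]{ball}. Hence $\tau(P,\rho)\ge\exp(n/(2\rho^2))$.
\end{Example}

\subsection{Related works}
\begin{itemize}\item\textbf{Cost of nonsmooth auto-differentiation}\end{itemize}
Baur and Strassen \cite{bs} proved that the gradient of a rational function costs a constant multiple of its evaluation. For nonsmooth programs the same holds for a conservative gradient \cite{bbpp} and, with randomization and a qualified library, for a Clarke subgradient \cite{kl}. Methods built on directional derivatives, such as \cite{kb}, have an overhead proportional to $n$.

The closest result to ours is due to Bolte, Boustany, Pauwels and Pesquet-Popescu \cite[Theorem~3]{bbpp}. They reduce matrix multiplication to the evaluation of $n$ directional derivatives of a ReLU program with real data, the directions being part of the input. This gives the overhead $n^{\omega-2+o(1)}$. The exponent is less than $0.38$, and it is zero if $\omega=2$. Corollary~\ref{partials} gives the optimal overhead $n$. It does so for the fixed coordinate directions, for approximate values and for randomized algorithms.

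\begin{itemize}\item\textbf{Lower bounds in optimization}\end{itemize}
With a concave semi-derivative, \eqref{ds} asks for the radius of a convex body given by its support function. Oracle bounds for approximating $\ell_p$ radii are in \cite{bgk}. The oracle bound $\Omega(L\Delta/\ve^2)$ for smooth functions is due to Carmon, Duchi, Hinder and Sidford \cite{cdhs}, and it has been extended to every dimension $n\ge7$ \cite{zls}. Our function in section~\ref{rate} borrows from \cite{cdhs} the idea of a chain that must be completed link by link. For explicitly given functions, finding a stationary point is PLS-complete when $\ve$ may be exponentially small \cite{hz}. That result is evidence of hardness conditional on a complexity conjecture. We know of no earlier unconditional bound of order $s\ve^{-2}$.

\begin{itemize}\item\textbf{Algebraic computation trees}\end{itemize}
The model is that of Ben-Or \cite{bo}, without square roots. Replacing test polynomials by their leading terms at infinitesimally perturbed points is a technique of Grigoriev, Karpinski and Smolensky \cite{gks}; see also \cite{gkms}. Grigoriev \cite{g} combined it with the Baur--Strassen theorem and the degree bound to obtain randomized lower bounds for recognizing arrangements and polyhedra. Lemma~\ref{count} is a variant of his argument for a grid. We use it to simulate a computation tree by a decision tree for an arbitrary search problem, in the spirit of the lifting theorems of communication complexity \cite{rm}. The folding map below is the familiar sawtooth \cite{t}. Selecting one real parameter and extracting its digits is a device of Koiran and Sontag \cite{ks}.

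\subsection{Preliminaries}\label{prel}
We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $r_+:=\max\{r,0\}$ and $\clip(r):=\min\{1,r_+\}$. Functions computed by programs are locally Lipschitz and directionally differentiable, so their subderivative and semi-derivative both equal $\lim_{t\downarrow0}(f(x+tw)-f(x))/t$. A function is \emph{$L$-smooth} if its gradient is $L$-Lipschitz. For such a function, an $\ve$-directional stationary point in the sense of \cite{m} is a point with $\|\nabla f(x)\|\le\ve$.

A \emph{computation tree} with input $a$ is a finite rooted tree with two kinds of inner nodes. An arithmetic node applies $+,-,\times$ or $/$ to inputs, real constants or results obtained earlier on its path. A test node branches three ways on the sign of such a value. A leaf returns a tuple of such values, or a label from a finite set. Division by zero counts as failure. The \emph{cost} is the largest number of inner nodes on a path. An \emph{algorithm of cost $T$} is a random tree of cost at most $T$, with random shape and Borel random constants. It \emph{solves} a task on a set $A$ if it succeeds with probability at least $2/3$ for each $a\in A$.

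A \emph{decision tree} reads bits of $z\in\{0,1\}^p$ one at a time, adaptively and without repetition, and returns a label. Its \emph{depth} is the largest number of bits read.

We need two classical facts about polynomials computed without division; see \cite{bs,bcs}. A multiplication is \emph{nonscalar} if neither factor is a constant.
\begin{itemize}
\item[(F1)] (Baur--Strassen) If a polynomial is computed with $N$ nonscalar multiplications, then it and all its first partial derivatives can be computed with $3N$.
\item[(F2)] (Strassen's degree bound) If a polynomial map $G:\R^r\to\R^r$ is computed with $N$ nonscalar multiplications, then $G$ has at most $2^N$ zeros with nonsingular Jacobian.
\end{itemize}
To see (F2), introduce an unknown for each nonscalar multiplication. The zeros in question become isolated complex solutions of $N$ quadratic and $r$ affine equations in $N+r$ unknowns, and B\'ezout's inequality applies.

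\section{From decision trees to composite programs}\label{transfer}
In this section we encode bits by real numbers so that reading one bit costs about $k$ operations, where $k$ is a free parameter. Put $\phi(r):=1-\dist(r;4\mathbb Z)$ and $M:=\{3,7,11,\dots,2^{k+2}-1\}$. Then $M$ has $2^k$ elements, and
\begin{equation}\label{saw}
\phi(m+y)=y\qquad\mbox{for } m\in M,\ |y|\le1.
\end{equation}

\begin{Definition}[\bf codes]
Let $k,p\ge1$ be integers. A vector $a=(a_1,\dots,a_p,\lambda)$ in $(0,2^{k+2}]^p\times(0,\infty)$ is a \emph{$k$-code} of $z\in\{0,1\}^p$ if $\clip(\lambda\phi(a_i))=z_i$ for all $i$.
\end{Definition}

A program has no branches. Nevertheless, it can read any $q$ bits selected by its input at about $q$ times the cost of one.

\begin{Lemma}[\bf reading a few bits]\label{read}
Let $1\le q\le p$. There is a program of length at most $4qk+16pq$, with inputs $a$, $y\in\R$, $\chi\in\R^p$ and outputs $v_1,\dots,v_p$, that has the following property. If $a$ is a $k$-code of $z$, $y\ge0$, and $\chi\in[0,y]^p$ has at most $q$ nonzero entries, then
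$$v_i=z_iy\qquad\mbox{for every $i$ with }\chi_i=y.$$
\end{Lemma}
\begin{proof}
Define $\Phi(r,y)$ by replacing $r$ with $|r-2^jy|$ for $j=k+1,k,\dots,1$ in turn, and then subtracting $y$. This takes $4k+5$ operations. The function $\Phi$ is positively homogeneous in $(r,y)$ and $1$-Lipschitz in $r$. For $y=1$, a step with $j\ge2$ maps $[0,2^{j+1}]$ to $[0,2^j]$ and preserves the distance to $4\mathbb Z$. On $[0,4]$ we have $|r-2|-1=\phi(r)$. Hence $\Phi(yr,y)=y\phi(r)$ for $r\in[0,2^{k+2}]$ and $y\ge0$.

The program computes $\beta_i:=\chi_ia_i$. It finds the $q$ largest of these numbers, $\beta^*_1,\dots,\beta^*_q$, by $q$ passes of bubble sort, which take at most $2pq$ operations $\max$ and $\min$. It evaluates $\Phi$ only at these $q$ numbers, and returns
$$v_i:=\min\{y,(\lambda\psi_i)_+\},\qquad\psi_i:=\min_{1\le j\le q}\big\{\Phi(\beta^*_j,y)+|\beta_i-\beta^*_j|\big\}.$$
The length is at most $p+2pq+q(4k+5)+5pq+3p\le4qk+16pq$.

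If $y=0$, then $v_i=0$. If $\chi_i=y>0$, then $\beta_i$ is one of at most $q$ positive entries, so it occurs among the $\beta^*_j$. The Lipschitz property then gives $\psi_i=\Phi(\beta_i,y)=y\phi(a_i)$, and thus $v_i=z_iy$.
\end{proof}

\subsection{Simulation via initial monomials}
We now show that algorithms cannot read bits at a substantially lower price. Fix an integer $S\ge1$ and set $D:=2^S+1$. For $m,\xi\in\R^p$ and $0<\delta<1$ define
$$a(m,\xi,\delta):=\big(m_1+\xi_1\delta_1,\dots,m_p+\xi_p\delta_p,\ \delta^{-D^p}\big),\qquad\delta_i:=\delta^{D^{i-1}}.$$
Let $Q\neq0$ be a polynomial in $a$ computed with at most $S$ operations $+,-,\times$. Its degree is less than $D$. Expand $Q(m+y,\lambda)$ in monomials $y^\alpha\lambda^l$, and give such a monomial the weight $\sum_i\alpha_iD^{i-1}-lD^p$. Since $0\le\alpha_i<D$, these weights are distinct integers. Let $c\,y^\alpha\lambda^l$ be the nonzero term of least weight $\nu$, which we call the \emph{initial term}. Then
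\begin{equation}\label{init}
Q\big(a(m,\xi,\delta)\big)=c\,\delta^\nu\big(\xi^\alpha+\delta W(\xi,\delta)\big)
\end{equation}
for some polynomial $W$. We put $I(Q,m):=\{i\;|\;\alpha_i>0\}$.

\begin{Lemma}[\bf counting initial terms]\label{count}
For $Q$ as above and every nonempty $I\subseteq\{1,\dots,p\}$, the proportion of points $m\in M^p$ with $I(Q,m)=I$ is at most $8^S2^{-k|I|}$.
\end{Lemma}
\begin{proof}
Fix $m_j\in M$ for $j\notin I$. It suffices to show that at most $8^S$ choices of $(m_i)_{i\in I}$ give $I(Q,m)=I$. Freeze $a_j=m_j+\delta_j$ for $j\notin I$ and $\lambda=\delta^{-D^p}$, and consider the system
\begin{equation}\label{sys}
\delta_i\frac{\partial Q}{\partial a_i}(a)-Q(a)=0\qquad(i\in I)
\end{equation}
in the unknowns $(a_i)_{i\in I}$. It does not depend on $(m_i)_{i\in I}$. By (F1) and (F2), for each $\delta$ it has at most $2^{3S}$ nonsingular solutions.

Suppose that $I(Q,m)=I$. Substitute $a_i=m_i+\xi_i\delta_i$ for $i\in I$, put $\xi_j=1$ for $j\notin I$, and divide by $c\delta^\nu$. By \eqref{init}, system \eqref{sys} becomes
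$$\Big(\frac{\partial}{\partial\xi_i}-1\Big)\big(\xi^\alpha+\delta W(\xi,\delta)\big)=0\qquad(i\in I).$$
At $\delta=0$ this reads $\xi^\alpha(\alpha_i/\xi_i-1)=0$. It has the solution $\xi_i=\alpha_i>0$, where the Jacobian is diagonal with nonzero entries $-\xi^\alpha/\alpha_i$. By the implicit function theorem, for all small $\delta>0$ system \eqref{sys} has a nonsingular solution, and this solution tends to $(m_i)_{i\in I}$ as $\delta\downarrow0$. There are finitely many choices of $(m_i)_{i\in I}$, so for one small $\delta$ all these solutions exist and are distinct. Their number is at most $8^S$.
\end{proof}

\begin{Theorem}[\bf transfer principle]\label{lift}
Let $Z\subseteq\{0,1\}^p$ carry a probability distribution, and let a set of correct labels be given for each $z\in Z$. Suppose that an algorithm of cost $T\ge1$, on every $k$-code of every $z\in Z$, returns a correct label with probability at least $2/3$. Then some deterministic decision tree of depth at most
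$$\frac{20T+p+4}{k}$$
returns a correct label for a random $z\in Z$ with probability at least $3/5$.
\end{Theorem}
\begin{proof}
Store every value as a numerator and a denominator, and test the sign of their product. This removes the divisions and raises the cost to at most $S:=4T$.

Let $\mathcal T$ be one of the resulting trees and let $m\in M^p$. For $z\in\{0,1\}^p$ put $\xi_i:=2z_i-1$. By \eqref{saw}, the vector $a(m,\xi,\delta)$ is a $k$-code of $z$ for every $\delta\in(0,1)$. Each test of $\mathcal T$ is a polynomial $Q$ in $a$. If $Q\ne0$, then by \eqref{init} its sign at $a(m,\xi,\delta)$ is the sign of $c\,\xi^\alpha$ for all small $\delta$. This sign depends only on the bits $z_i$ with $i\in I(Q,m)$.

Define a decision tree $\mathcal T_m$ that walks down $\mathcal T$. At a test $Q\neq0$ it reads the unread bits in $I(Q,m)$ and follows the sign of $c\,\xi^\alpha$. At an identically zero test it follows the zero branch. Then $\mathcal T$ on $a(m,\xi,\delta)$ and $\mathcal T_m$ on $z$ reach the same leaf for all small $\delta$. The number $D$ does not depend on $\mathcal T$, so bounded convergence as $\delta\downarrow0$ gives
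\begin{equation}\label{succ}
\Pr_{\mathcal T}\big[\mathcal T_m\mbox{ is correct on }z\big]\ge2/3\qquad(m\in M^p,\ z\in Z).
\end{equation}

It remains to bound the depth. For a leaf $\ell$ of $\mathcal T$, let $Q_\ell$ be the product of the nonzero test polynomials on the path to $\ell$. It is computed with at most $S$ operations, since each test is replaced by one multiplication. The initial term of a product is the product of the initial terms. Hence, when $\mathcal T_m$ reaches $\ell$, it has read exactly the bits in $I(Q_\ell,m)$.

Put $d:=(5S+p+4)/k$. There are at most $3^S$ leaves and $2^p$ sets $I$. By Lemma~\ref{count}, the proportion of $m\in M^p$ for which $\mathcal T_m$ has depth greater than $d$ is at most
$$3^S\,2^p\,8^S\,2^{-kd}\le1/16.$$
Now draw $\mathcal T$, a uniform $m\in M^p$, and $z$ independently. By \eqref{succ}, with probability at least $2/3-1/16>3/5$ the tree $\mathcal T_m$ has depth at most $d$ and is correct on $z$. Some fixed pair $(\mathcal T,m)$ does at least as well.
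\end{proof}

\section{Limits of the subderivative method}\label{opt}
Both applications follow one plan. We construct functions that depend on $p$ bits, of which at most $q$ matter at any one point, and a task that requires reading a constant fraction of all the bits. The program then has length about $qk$, and the task costs about $pk$.

\subsection{Direction search}
Let $P$, $U$ and $\rho$ be as in the introduction.

\begin{Lemma}[\bf caps with small overlap]\label{caps}
Let $1\le\sigma<\tau(P,\rho)$. There are vectors $u_1,\dots,u_p\in U$, not necessarily distinct, a number $\eta>1$ and an integer $q$ with $1\le q\le p/\sigma$, such that every point of $P$ lies in $C(u_i,\rho\eta^3)$ for at most $q$ indices $i$.
\end{Lemma}
\begin{proof}
By \eqref{tau}, the sets $\{\mu\;|\;\mu(C(u,\rho))<1/\sigma\}$, $u\in U$, cover the weakly compact space of probability measures on $P$. They are weakly open because the caps are closed. So finitely many of them, indexed by $U_0\subseteq U$, already form a cover.

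Consider the game in which one player picks $w\in P$, the other picks $u\in U_0$, and the first wins $1$ if $w\in C(u,\rho)$ and $0$ otherwise. Only finitely many incidence patterns occur, so this is a matrix game, and its value is less than $1/\sigma$. By the minimax theorem there is a probability vector on $U_0$ under which the caps containing any given point have total weight less than $1/\sigma$. We may take it rational, with common denominator $p$. Repeating each $u\in U_0$ accordingly gives $u_1,\dots,u_p$.

Let $q$ be the largest number of the caps $C(u_i,\rho)$ with a common point. Then $1\le q<p/\sigma$. Any $q+1$ of these caps have empty intersection. By compactness this remains true when $\rho$ is replaced by $\rho\eta^3$ with $\eta>1$ close to $1$.
\end{proof}

\begin{Theorem}[\bf cost of the direction search]\label{main1}
Let $P\subset\R^n$ be compact and convex with $0\in{\rm int}\,P$, let $\rho\ge1$, and put $\tau:=\tau(P,\rho)$.
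\begin{itemize}
\item[(i)] If $\tau<\infty$, then for every program of length $s\ge1$ there is an algorithm of cost $O(\tau s)$ that, given $(x,a)$ with $\d f_a(x)$ concave, finds a $\rho$-steepest direction of $f_a$ at $x$.
\item[(ii)] If $10\le\sigma<\tau$, then for every sufficiently large $s$ there are a program of length at most $s$ and a set $A$ of data with the following properties. For $a\in A$ we have $f_a=\frac12\|\cdot\|^2-h_a$, where $h_a$ is a maximum of finitely many linear functions. Every algorithm that finds a $\rho$-steepest direction of $f_a$ at $0$ for all $a\in A$ has cost at least $\sigma s/250$.
\end{itemize}
\end{Theorem}
\begin{proof}
To prove (i), note that $h:=-\d f_a(x)$ is sublinear. If $\max_Ph=0$, then $h=0$ and any point of $P$ will do. Otherwise let $w^*$ maximize $h$ on $P$, and let $g$ be a subgradient of $h$ at $w^*$. Then $h\ge\la g,\cdot\ra$ with equality at $w^*$. So $u:=g/h(w^*)$ belongs to $U$, and every point of $C(u,\rho)$ is $\rho$-steepest. Fix a measure $\mu$ that gives each cap mass at least $1/(2\tau)$. Draw $\lceil3\tau\rceil$ independent points from $\mu$, evaluate $\d f_a(x)$ at each as in Example~\ref{forward}, and return the best. This fails with probability at most $\exp(-3/2)<1/3$.

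Turning to (ii), take $u_i,\eta,p,q$ from Lemma~\ref{caps}. The gauge of $P$ is $\gamma=\max_{u\in U}\la u,\cdot\ra$. Restricting this maximum to a fine finite subset of $U$ gives a function $h_0$ with $\gamma/\eta\le h_0\le\gamma$. Let $Z:=\{e_1,\dots,e_p\}\subset\{0,1\}^p$, and let $A$ be the set of $k$-codes of its elements, with $k$ chosen below. For a code $a$ of $e_i$ we set
$$h_a(x):=\max\{h_0(x),\ \rho\eta\la u_i,x\ra\}.$$

\emph{The program.} It computes
$$y:=h_0(x),\qquad r_j:=\rho\eta\la u_j,x\ra,\qquad\chi_j:=\min\Big\{y,\ \frac{(\eta r_j-y)_+}{\eta-1}\Big\}\qquad(1\le j\le p).$$
If $\chi_j>0$, then $x\ne0$ and $\rho\eta^2\la u_j,x\ra>y\ge\gamma(x)/\eta$, so $x/\gamma(x)\in C(u_j,\rho\eta^3)$. Hence $\chi$ has at most $q$ nonzero entries. The program obtains $v_1,\dots,v_p$ from Lemma~\ref{read} and returns
$$\tfrac12\|x\|^2-\max\Big\{y,\ \max_j\min\{r_j,\rho\eta^2v_j\}\Big\}.$$
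An index with $r_j<y$ does not affect the outer maximum. If $r_j\ge y$, then $\chi_j=y$, so $v_j=z_jy$, where $z$ is the vector coded by $a$. In that case $0\le r_j\le\rho\eta\gamma(x)\le\rho\eta^2y$, and the inner minimum equals $z_jr_j$. The program therefore computes $\frac12\|x\|^2-h_a(x)$. Its length is at most $4qk+C_1$, with $C_1$ independent of $k$.

\emph{The lower bound.} Let $a$ code $e_i$. Then $\d f_a(0)=-h_a$ and $\max_Ph_a=\rho\eta$. A $\rho$-steepest direction $w$ satisfies $h_a(w)\ge\eta>1\ge h_0(w)$, and hence $w\in C(u_i,\rho)$. Thus the set $J:=\{j\;|\;\la u_j,w\ra\ge1/\rho\}$ contains $i$ and has at most $q$ elements. We declare the sets with these two properties to be the correct labels for $e_i$. An algorithm of cost $T$ for the direction search yields a correct label at cost $T+C_2$, with $C_2$ independent of $k$.

A decision tree of depth $d$ is correct on at most $d+q$ elements of $Z$. Indeed, it reads at most $d$ positions along the path on which all answers are zero, and all the other $e_i$ receive the same label. By Theorem~\ref{lift} with the uniform distribution on $Z$, and since $q\le p/10$,
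$$\frac{20(T+C_2)+p+4}{k}\ \ge\ \frac{3p}5-q\ \ge\ \frac p2.$$
Let $s\ge\max\{5C_1,100(C_2+p)\}$ and $k:=\lfloor s/(5q)\rfloor$. Then the program has length at most $s$, and
$$T\ \ge\ \frac{ps}{200q}-C_2-p\ \ge\ \frac{\sigma s}{200}-\frac{s}{100}\ \ge\ \frac{\sigma s}{250}.$$
This completes the proof.
\end{proof}

The functions in (ii) belong to the class of \cite[Example~4.11]{m}. If $h_a=\max_{g\in G}\la g,\cdot\ra$, then $f_a(x)=\min_{g\in G}\{\frac12\|x-g\|^2-\frac12\|g\|^2\}$. So $f_a$ is the Moreau envelope of a function with finite domain, and it satisfies \eqref{desc} with $L=1$. In general the threshold for $s$ depends on $P$, $\rho$ and $\sigma$. For the $\ell_1$ ball it is linear in $n$.

\begin{Corollary}[\bf optimality of the forward mode]\label{partials}
There is an absolute constant $C$ such that, for all $n\ge10$ and $s\ge Cn$, there are a program of length at most $s$ and a set $A\subset\R^{n+1}$, with $f_a$ of the form in Theorem~\ref{main1}(ii), for which each of the following tasks on $A$ costs at least $ns/300$:
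\begin{itemize}
\item[(i)] solving \eqref{ds} at $x=0$ over the $\ell_1$ ball;
\item[(ii)] computing $\d f_a(0)(e_1),\dots,\d f_a(0)(e_n)$, each with error less than $1/8$.
\end{itemize}
\end{Corollary}
\begin{proof}
In the preceding proof take $p=\sigma=n$, $q=1$, $u_i=e_i$, $\rho=1$, $\eta=5/4$ and $h_0=\|\cdot\|_1$. The caps $C(e_i,\eta^3)$ are disjoint because $\eta^3<2$. Both $C_1$ and $C_2$ are now $O(n)$, so task (i) costs at least $ns/250$ for $s\ge Cn$. If $a$ codes $e_i$, then $\d f_a(0)(e_j)$ equals $-5/4$ for $j=i$ and $-1$ otherwise. Comparing the approximate values with $-9/8$ finds the steepest direction $e_i$ in $2n$ further steps. Hence task (ii) costs at least $ns/250-2n$, which is at least $ns/300$ if $C\ge300$.
\end{proof}

\begin{Remark}[\bf small integer data]
In the bit model there is a conditional counterpart. For $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\in\{0,1\}^r$, the function
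$$h(x):=\max_j\Big\{(r+1)\sum_ix_i-\Big\la\beta_j,\sum_ix_i\alpha_i\Big\ra\Big\}$$
has a program of length $s=O(nr)$. We have $\d h(0)(e_i)=r+1$ exactly when $\alpha_i$ is orthogonal to some $\beta_j$. Under the strong exponential time hypothesis, orthogonal pairs cannot be detected in time $n^{2-\kappa}r^{O(1)}$ for any $\kappa>0$ \cite{w}. So, under that hypothesis, the one-sided partial derivatives cannot be computed in time $O(s^{2-\kappa})$.
\end{Remark}

\subsection{Convergence rate}\label{rate}
Fix an integer $t\ge12$ and put $\theta:=10^{-3}$. Write $x\in\R^{t^2}$ as $(x^1,\dots,x^t)$ with blocks $x^j\in\R^t$. We use the functions
$$\Psi(r):=\frac{(r-\theta)_+^2-(r-2\theta)_+^2}{2\theta},\qquad\zeta(r):=1-\tfrac12(r-4)_+^2+(r-5)_+^2-\tfrac12(r-6)_+^2.$$
Here $0\le\Psi'\le1$, $\Psi=0$ on $(-\infty,\theta]$, and $\Psi'=1$ on $[2\theta,\infty)$. The function $\zeta$ is nonincreasing, equal to $1$ on $(-\infty,4]$, and equal to $0$ on $[6,\infty)$. For $1\le j,l\le t$ define
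$$E_j(x):=\|x^j\|^2+\sum_{i<j}\big(\tfrac12-\|x^i\|^2\big)_+^2,\qquad K_{jl}(x):=x^j_l\,\big(\tfrac1{16}-E_j(x)\big)_+^2,$$
$$g_{jl}(x):=\zeta(\|x\|^2/t)\,\Psi(x^j_l)+K_{jl}(x).$$
For a hidden vector of indices $b\in\{1,\dots,t\}^t$ let
$$F_b(x):=\tfrac12\|x\|^2-\sum_{j=1}^tg_{jb_j}(x).$$
The term $\Psi$ draws a block toward $e_{b_j}$ once it has started in that direction. The term $K_{jb_j}$ supplies the start, and it acts on only one block at a time.

\begin{Lemma}[\bf stationary points determine the hidden indices]\label{chain}
There is an absolute constant $L_0\ge1$ such that every $F_b$ is $L_0$-smooth and $F_b(0)-\inf F_b\le t$. If $\|\nabla F_b(x)\|\le\theta$, then $\|x^j-e_{b_j}\|<1/32$ for all $j$.
\end{Lemma}
\begin{proof}
If $E_j(x)\le1/8$, then $\|x^j\|^2\le1/8$, so $E_{j'}(x)\ge(3/8)^2>1/8$ for every $j'>j$. Thus
\begin{equation}\label{disj}
\mbox{the sets }\{E_j\le1/8\},\ j=1,\dots,t,\mbox{ are pairwise disjoint.}
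\end{equation}
Moreover,
$$\|\nabla E_j(x)\|^2=4\|x^j\|^2+\sum_{i<j}16\|x^i\|^2\big(\tfrac12-\|x^i\|^2\big)_+^2\le8E_j(x).$$
Write $F_b=\frac12\|\cdot\|^2-BH-K$, where
$$B(x):=\zeta(\|x\|^2/t),\qquad H(x):=\sum_j\Psi(x^j_{b_j}),\qquad K:=\sum_jK_{jb_j}.$$
On the support of $K_{jb_j}$ we have $E_j\le1/16$ and $|x^j_{b_j}|\le1/4$. Together with \eqref{disj}, this gives
$$|K|\le\frac1{1024},\qquad\|\nabla K\|\le\frac1{256}+\frac14\cdot\frac18\cdot\frac1{\sqrt2}<0.03.$$
Also $0\le H(x)\le\sqrt t\,\|x\|$ and $\|\nabla H\|\le\sqrt t$. Hence $F_b\ge-t/2-1/1024\ge-t$, while $F_b(0)=0$.

The gradient of $F_b$ is locally Lipschitz, so for smoothness it suffices to bound the Hessian almost everywhere. The Hessian of $E_j$ is block diagonal with norm $O(1)$. With the estimates above and \eqref{disj}, this yields $\|\nabla^2K\|=O(1)$. On the support of $B$ we have $\|x\|^2\le6t$. There $H=O(t)$, $\|\nabla B\|=O(t^{-1/2})$, $\|\nabla^2B\|=O(1/t)$ and $\|\nabla^2H\|\le1/\theta$. The product rule gives $\|\nabla^2(BH)\|=O(1)$. All these constants are absolute.

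Now let $\|\nabla F_b(x)\|\le\theta$. Since $H\ge0$ and $\la x,\nabla B(x)\ra\le0$, we get
$$\theta\|x\|\ge\la x,\nabla F_b(x)\ra\ge\|x\|^2-(\sqrt t+0.03)\|x\|.$$
Hence $\|x\|<2\sqrt t$, and $B=1$ near $x$. It follows that $\|x-\nabla H(x)\|\le0.03+\theta<1/32$. With $r_j:=x^j_{b_j}$, this implies
\begin{equation}\label{block}
\|x^j-\Psi'(r_j)e_{b_j}\|<1/32\qquad(1\le j\le t).
\end{equation}
We are done if $r_j\ge2\theta$ for all $j$. Otherwise let $j$ be the first index with $r_j<2\theta$. By \eqref{block}, $\|x^i\|^2>1/2$ for $i<j$. Again by \eqref{block}, $|r_j|<1/32$ and the other entries of $x^j$ have norm less than $1/32$. So $E_j(x)=\|x^j\|^2\le1/512$, and $\kappa:=1/16-E_j(x)\ge31/512$. By \eqref{disj} we have $K=K_{jb_j}$ near $x$, and therefore
$$\frac{\partial K}{\partial x^j_{b_j}}(x)=\kappa(\kappa-4r_j^2)\ge\frac{31}{512}\cdot\frac{29}{512}>3\theta.$$
Then $\partial F_b(x)/\partial x^j_{b_j}<r_j-3\theta<-\theta$, a contradiction.
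\end{proof}

\begin{Theorem}[\bf optimality of the rate for explicit programs]\label{main2}
There are absolute constants $c,C>0$ with the following property. Let $L,\Delta,\ve>0$ satisfy $R:=L\Delta/\ve^2\ge C$, and let $s\ge CR^4$. Then there are a dimension $n\le R^2$, a set $A\subset\R^{n+1}$ and a program of length at most $s$ such that
\begin{itemize}
\item[(i)] for each $a\in A$ the program computes both $f_a$ and $\nabla f_a$, the function $f_a$ is $L$-smooth, and $f_a(0)-\inf f_a\le\Delta$;
\item[(ii)] every algorithm that finds a point $x$ with $\|\nabla f_a(x)\|\le\ve$ for all $a\in A$ has cost at least $cRs$.
\end{itemize}
\end{Theorem}
\begin{proof}
Put $t:=\lfloor\theta^2R/L_0\rfloor$, which is at least $12$ for large $C$, and $n:=p:=t^2$. Identify $b$ with the array $z\in\{0,1\}^{t\times t}$ that has $z_{jl}=1$ exactly when $l=b_j$. Let $Z$ be the set of these $t^t$ arrays and $A$ the set of their $k$-codes. For a code $a$ of $b$ define
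$$f_a(x):=\frac{L_0\ve^2}{L\theta^2}\,F_b\Big(\frac{L\theta}{L_0\ve}\,x\Big).$$
By Lemma~\ref{chain}, $f_a$ is $L$-smooth with gap at most $\Delta$. Its $\ve$-stationary points correspond to the $\theta$-stationary points of $F_b$. The rescaling takes $O(n)$ operations, so we work with $F_b$.

\emph{The program.} It computes the selectors
$$\chi_{jl}:=\clip\Big(\max\big\{\min\{2x^j_l/\theta-1,\ 7-\|x\|^2/t\},\ 2-16E_j(x)\big\}\Big).$$
If $\chi_{jl}>0$, then either $x^j_l>\theta/2$ and $\|x\|^2<7t$, or $E_j(x)<1/8$. The first case holds for at most $28t/\theta^2$ pairs $(j,l)$. By \eqref{disj}, the second holds for at most $t$ pairs. So Lemma~\ref{read} applies with $y=1$ and $q:=\min\{p,\,3\cdot10^7t\}$, and it gives numbers $v_{jl}$.

If $\chi_{jl}=1$, then $v_{jl}=z_{jl}$. If $\chi_{jl}<1$, then $E_j(x)>1/16$, and also $x^j_l<\theta$ or $\|x\|^2>6t$. In this case $g_{jl}$ vanishes near $x$. Consequently,
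$$F_b(x)=\tfrac12\|x\|^2-\sum_{j,l}v_{jl}\,g_{jl}(x),\qquad\nabla F_b(x)=x-\sum_{j,l}v_{jl}\nabla g_{jl}(x).$$
Each of $\chi_{jl}$, $g_{jl}$ and $\nabla g_{jl}$ has a program of length $O(n)$. The total length is therefore at most $4qk+O(t^4)$. We choose $k:=\lfloor s/(5q)\rfloor$. For large $C$ the length is at most $s$, and $k\ge s/(10q)$. This verifies (i).

\emph{The lower bound.} Suppose that an algorithm of cost $T$ finds a $\theta$-stationary point. By Lemma~\ref{chain}, comparing its entries with $1/2$ recovers $b$ in $O(t^2)$ further steps. We take $b$ as the only correct label.

Consider a decision tree of depth $d$. The vectors $b$ on which it is correct lead to distinct leaves, and their answer strings contain at most $t$ ones. Padded with zeros to length $d$, these strings remain distinct. Their number is thus at most
$$\sum_{i=0}^t\binom di\le\binom{d+t}t\le\Big(\frac{{\rm e}(d+t)}t\Big)^t.$$
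If $d\le t^2/12$, then $d+t\le t^2/6$, and this number is at most $({\rm e}/6)^tt^t<\frac35t^t$. Theorem~\ref{lift} with the uniform distribution on $Z$ now yields $20T+O(t^2)\ge kt^2/12$. Hence
$$T\ge\frac{st^2}{2400\,q}-O(t^2).$$
Since $q\le3\cdot10^7t$ and $s\ge Ct^4$, the right side is at least an absolute constant times $ts$ when $C$ is large. As $t\ge\theta^2R/(2L_0)$, this proves (ii).
\end{proof}

\begin{Remark}[\bf comments on the rate]
Gradient descent with step $1/L$ lowers $f_a$ by at least $\ve^2/(2L)$ at every iterate that is not $\ve$-stationary. It therefore solves the task of Theorem~\ref{main2} at cost $O(Rs)$, so the bound is tight.

The bound also applies to every class that contains the bounded-below $L$-smooth functions. One such class is given by the descent property \eqref{desc}. Another consists of the Moreau envelopes of bounded-below functions. Indeed, for $g(v):=\sup_x\{f(x)-\frac L2\|x-v\|^2\}$ we have $g\ge f$ and $f(x)=\min_v\{g(v)+\frac L2\|x-v\|^2\}$, with the minimum attained at $v=x-\nabla f(x)/L$.
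\end{Remark}

\noindent\textbf{Concluding remarks:} In the algebraic model, neither the vertex count in the exact direction search of \cite{m} nor its rate $\ve^{-2}$ can be improved in order by looking inside a sufficiently long program. The two bounds come from different functions, and we do not claim that they multiply. The first concerns a prescribed point of non-differentiability, which a minimization method may be able to avoid. Both are statements about unit-cost real arithmetic without radicals or rounding instructions, and their proofs use data of very different magnitudes. They are not bit-complexity bounds. We have made no attempt to optimize the constants or the threshold $CR^4$.

\small
\begin{thebibliography}{99}
\bibitem{ball} K. Ball, {\em An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997, pp. 1--58.
\bibitem{bs} W. Baur and V. Strassen, {\em The complexity of partial derivatives}, Theoret. Comput. Sci., 22(1983), pp. 317--330.
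\bibitem{bo} M. Ben-Or, {\em Lower bounds for algebraic computation trees}, Proc. 15th ACM STOC, 1983, pp. 80--86.
\bibitem{bbpp} J. Bolte, R. Boustany, E. Pauwels, and B. Pesquet-Popescu, {\em On the complexity of nonsmooth automatic differentiation}, ICLR, 2023, arXiv:2206.01730.
\bibitem{bgk} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, and M. Simonovits, {\em Deterministic and randomized polynomial-time approximation of radii}, Mathematika, 48(2001), pp. 63--105.
\bibitem{bcs} P. B\"urgisser, M. Clausen, and M. A. Shokrollahi, {\em Algebraic complexity theory}, Springer, Berlin, 1997.
\bibitem{cdhs} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, {\em Lower bounds for finding stationary points I}, Math. Program., 184(2020), pp. 71--120.
\bibitem{g} D. Grigoriev, {\em Randomized complexity lower bound for arrangements and polyhedra}, Discrete Comput. Geom., 21(1999), pp. 329--344.
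\bibitem{gkms} D. Grigoriev, M. Karpinski, F. Meyer auf der Heide, and R. Smolensky, {\em A lower bound for randomized algebraic decision trees}, Comput. Complexity, 6(1996), pp. 357--375.
\bibitem{gks} D. Grigoriev, M. Karpinski, and R. Smolensky, {\em Randomization and the computational power of analytic and algebraic decision trees}, Comput. Complexity, 6(1996), pp. 376--388.
\bibitem{hz} A. Hollender and M. Zampetakis, {\em The computational complexity of finding stationary points in non-convex optimization}, 2023, arXiv:2310.09157.
\bibitem{kl} S. Kakade and J. D. Lee, {\em Provably correct automatic subdifferentiation for qualified programs}, NeurIPS, 2018, arXiv:1809.08530.
\bibitem{kb} K. A. Khan and P. I. Barton, {\em A vector forward mode of automatic differentiation for generalized derivative evaluation}, Optim. Methods Softw., 30(2015), pp. 1185--1212.
\bibitem{ks} P. Koiran and E. D. Sontag, {\em Neural networks with quadratic VC dimension}, J. Comput. System Sci., 54(1997), pp. 190--198.
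\bibitem{m} A. Mohammadi, {\em First-order variational analysis of non-amenable composite functions}, 2022, arXiv:2204.01191.
\bibitem{rm} R. Raz and P. McKenzie, {\em Separation of the monotone NC hierarchy}, Combinatorica, 19(1999), pp. 403--435.
\bibitem{r} R. T. Rockafellar, {\em Convex analysis}, Princeton University Press, 1970.
\bibitem{t} M. Telgarsky, {\em Benefits of depth in neural networks}, Proc. COLT, 2016, pp. 1517--1539.
\bibitem{w} R. Williams, {\em A new algorithm for optimal 2-constraint satisfaction and its implications}, Theoret. Comput. Sci., 348(2005), pp. 357--365.
\bibitem{zls} H. Zhou, C. Liu, and T. Suzuki, {\em Gradient descent is optimal for nonconvex optimization when $d\ge7$}, 2026, arXiv:2612.39689.
\end{thebibliography}
\end{document}
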